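\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\LinCE}{\mathrm{LinCE}}
\newcommand{\Conf}{\mathrm{ConfCE}^{\mathrm{corr}}}

\title{Truthful Calibration Errors for Linear Properties:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration error should favor honest reports, vanish on calibrated predictors, and stay positive on miscalibrated ones. These requirements are called truthfulness, completeness, and soundness. The main theorem of \citet{lu} asserts the first for the squared binned error of any linear property, and the other two for scalar properties under quantile binning.

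We give a short, self-contained proof. Truthfulness and completeness hold because a certain function of the outcomes is affine in each of its arguments. Soundness, which the original proof imports from earlier work, takes one application of Cauchy--Schwarz, because a threshold on the predictions splits at most one bin. The soundness clause needs a normalization that its printed statement omits: the error must be multiplied by the number of bins. We determine exactly which normalizations work. The same proof extends completeness and soundness to every dimension, and hence to full multiclass calibration.
\end{abstract}

\section{Introduction}

A classifier that announces $90\%$ confidence ought to be right on nine in ten of those occasions. In general, a prediction $u$ of a quantity $\phi(y)$ is calibrated if $\E[\phi(y)\mid u]=u$ \citep{dawid}. To check this on $n$ samples, one usually groups similar predictions into bins and sums the residuals $r_i=u_i-\phi(y_i)$ in each bin.

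The way these sums are combined matters, since many familiar calibration errors can be lowered by misreporting \citep{haghtalab}. Building on the binary construction of \citet{hartline}, \citet{lu} study the error
\[
    \LinCE=\frac1{n^2}\sum_{\text{bins }B}\Big\|\sum_{i\in B}r_i\Big\|_2^2 .
\]
Their main theorem, Theorem~3.1, gives an exact formula for its expectation and concludes that it is truthful for every binning rule that ignores the outcomes. For scalar properties, the theorem also asserts completeness and soundness with $m$ quantile bins, as $m\to\infty$ and $n/m\to\infty$. The next example shows that the last assertion has to be read with a normalization.

\begin{example}[The unnormalized error is not sound]
\label{ex:scale}
Suppose that the label is always $0$ and the prediction is always $1$, so that every residual is $1$. With $m$ bins of size $n/m$,
\[
    \LinCE=\frac{m\,(n/m)^2}{n^2}=\frac1m\longrightarrow0,
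\]
although the predictor is as miscalibrated as possible.
\end{example}

The natural reading is $m\cdot\LinCE$. When $m$ divides $n$, this is the average over bins of the squared mean residual. The factor $m$ appears in the technical overview of \citet{hartline}, and \citet{lu} note in their preliminaries that deterministic rescalings may be used to match a population target. We prove soundness under this reading, and every other clause of the theorem as printed.

Our main contribution is an elementary proof of soundness, the one part of the theorem that is more than a second-moment calculation. The samples with $u_i\le t$ form an initial segment of the sorted order, so they consist of whole bins and at most one partial bin. If $|r_i|\le L$, Cauchy--Schwarz therefore gives, on every sample,
\begin{equation}
\label{eq:key}
    \Big(\frac1n\sum_{i=1}^n r_i\,\ind{u_i\le t}\Big)^2
    \;\le\; m\cdot\LinCE+\frac{L^2}{m}.
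\end{equation}
The left side does not involve the bins. It is the square of an i.i.d.\ average, and for a miscalibrated predictor that average has nonzero mean for some $t$. This is the whole argument. It needs no convergence of empirical quantiles, no approximation of the calibration curve, and no concentration inequality or law of large numbers. Ties and non-binary outcomes require no separate treatment.

A second, smaller contribution is to obtain the formula for the expected error by a single substitution: after one quadratic term is subtracted, each $\phi(y_i)$ may be replaced by its mean.

Our third contribution is a by-product. Inequality~\eqref{eq:key} uses the real line only to sort the reports. With a suitable order on vectors, it proves completeness and soundness in every dimension, whereas \citet{lu} assert them in dimension one.

\subsection{Related Work}

\paragraph{Truthful Calibration Measures.}
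The notion of truthfulness is due to \citet{haghtalab}. In their sequential setting, exact truthfulness is incompatible with completeness and soundness \citep{gokul}. In the batch setting, \citet{hartline} discovered that additivity of variance makes squared bin sums truthful. \citet{lu} extended this to linear properties and found a correction for confidence calibration. Our proof of truthfulness is a compressed form of the same idea. For the limiting guarantees, \citet{lu} rescale $\phi$ to $[0,1]$ and appeal to the binary case in \citet{hartline}. We prove these guarantees directly.

\paragraph{Consistency of Binned Errors.}
The usual route to soundness is to identify the limit of the binned statistic. \citet[Theorem~8 and Corollary~9]{arrieta} do this for a width-weighted error by means of Riemann sums. They assume distinct predictions, a piecewise continuous calibration curve, and bin widths that tend to zero. General consistency theorems for data-dependent histograms avoid continuity assumptions, but rely on uniform convergence over families of partitions and on shrinking cells \citep{nobel}. Recently, \citet{rank} proved consistency for a different statistic, built from products of adjacent residuals. Our proof is shorter than the limit computations because soundness asks only for a lower bound, which one threshold supplies.

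\paragraph{Threshold Tests of Calibration.}
It is classical that cumulative residuals detect a wrong conditional mean \citep{stute}. This fact underlies the Kolmogorov--Smirnov calibration error \citep{gupta,arrieta} and the cutoff calibration error \citep{rossellini}. The averaged two-bin error of \citet{hartline} also uses thresholds, and they prove it sound by comparison with smooth calibration. We use a threshold only in the analysis. Inequality~\eqref{eq:key} is akin to the bound of \citet{blasiok} on the distance to calibration by a binned error plus the bin width, with the mass of a bin in place of its width. For vector reports we borrow digit interleaving, which \citet[Section~8]{chatterjee} used to extend a rank statistic to higher dimensions.

\section{Preliminaries}

We use the setting of \citet{lu}. Features $x\in X$ and outcomes $y\in\Y=\{1,\ldots,k\}$ have a joint distribution $D$. All maps are measurable, and $\|\cdot\|$ is the Euclidean norm.

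\paragraph{Linear properties.}
A map $\phi:\Y\to\R^d$ defines the linear property $\Gamma_\phi(P)=\E_{y\sim P}[\phi(y)]$. Reports lie in the convex hull $\mathcal R_\phi$ of $\phi(\Y)$, whose diameter we denote by $L$. A predictor $h:X\to\mathcal R_\phi$ is \emph{calibrated} if $\E[\phi(y)\mid h(x)]=h(x)$ almost surely. Taking $\phi(y)$ to be the basis vector $e_y$ gives full multiclass calibration.

\paragraph{Truthfulness.}
Consider an error that depends on reports $u_{1:n}$ and outcomes $y_{1:n}$. It is \emph{truthful} if, whenever the outcomes $y_i\sim P_i$ are independent, the reports $u_i=\Gamma_\phi(P_i)$ minimize its expectation. A positive constant multiple of a truthful error is truthful.

\paragraph{Completeness and soundness.}
Evaluate the error on $n$ i.i.d.\ samples from $D$, with $u_i=h(x_i)$. A sequence of errors, one for each $n$, is \emph{complete} if its expectation tends to zero for every calibrated $h$. It is \emph{sound} if its expectation has a positive lower limit for every other $h$.

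\paragraph{Binning.}
A binning rule $\mathsf B$ chooses a partition of $\{1,\ldots,n\}$ from the reports alone. For scalar reports, \emph{quantile binning} with $m$ bins sorts the samples by report and puts those at positions in $((j-1)n/m,\,jn/m]$ into bin $B_j$. In particular,
\begin{equation}
\label{eq:size}
    |B_j|<\frac nm+1 .
\end{equation}
Ties may be broken in any way that ignores the outcomes. If they are broken by independent randomness, we condition on that randomness. The \emph{consistent regime} uses $m=m_n$ bins, where $m_n\to\infty$ and $n/m_n\to\infty$.

\begin{definition}[Squared binned error, \citealp{lu}]
For a map $\phi$ and a binning rule $\mathsf B$,
\[
    \LinCE_{\phi,\mathsf B}(u_{1:n};y_{1:n})
    :=\frac1{n^2}\sum_{B\in\mathsf B(u_{1:n})}
    \Big\|\sum_{i\in B}\bigl(u_i-\phi(y_i)\bigr)\Big\|^2 .
\]
\end{definition}
We drop the subscripts and arguments when they are clear.

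\section{Truthful Calibration Measures}
\label{sec:main}

We first state the main theorem with its normalization made explicit, and then apply it to the multiclass notions of calibration.

\subsection{Linear Properties}

\begin{theorem}[Theorem~3.1 of \citealp{lu}, with explicit normalization]
\label{thm:main}
Fix $\phi:\Y\to\R^d$ and any binning rule $\mathsf B$. Let $y_i\sim P_i$ be independent, and put $\mu_i=\Gamma_\phi(P_i)$. For all reports $u_{1:n}\in\mathcal R_\phi^n$,
\begin{equation}
\label{eq:identity}
    n^2\,\E[\LinCE]
    =\sum_{B\in\mathsf B(u_{1:n})}\Big\|\sum_{i\in B}(u_i-\mu_i)\Big\|^2
    +\sum_{i=1}^n\E\|\phi(y_i)-\mu_i\|^2 ,
\end{equation}
and $\LinCE$ is truthful.

Now let $d=1$, use quantile binning in the consistent regime, and let $\lambda_n>0$ be constants. Then $\lambda_n\LinCE$ is complete if $\lambda_n=o(n)$, and it is sound if $\liminf_n\lambda_n/m_n>0$. In particular, $\LinCE$ is complete, and $m_n\LinCE$ is truthful, complete, and sound.
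\end{theorem}
The proof is in Appendix~\ref{app:main}.

\paragraph{Why the normalization is necessary.}
Neither condition on $\lambda_n$ can be weakened when $\phi$ is nonconstant. By \eqref{eq:size}, every sample satisfies
\[
    \LinCE\le\frac{L^2}{n^2}\sum_j|B_j|^2\le L^2\Big(\frac1{m_n}+\frac1n\Big)=O(1/m_n).
\]
So if $\liminf_n\lambda_n/m_n=0$, soundness fails at every miscalibrated predictor. This includes the printed choice $\lambda_n=1$. For the other condition, let $\phi(y)$ be uniform on two values $a\ne b$. The constant report $(a+b)/2$ is calibrated, and \eqref{eq:identity} gives $\E[\LinCE]=(a-b)^2/(4n)$. Completeness thus forces $\lambda_n=o(n)$.

\paragraph{Classwise calibration.}
A predictor $h:X\to\Delta(\Y)$ is classwise calibrated when, for each class $a$, its $a$-th coordinate is calibrated for $\ind{y=a}$. The classwise error is the average of the $k$ corresponding scalar errors. These are nonnegative, so by Theorem~\ref{thm:main}, $m_n$ times their average is truthful, complete, and sound.

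\paragraph{Full multiclass calibration.}
To sort vector reports, fix a translation and dilation that take $\mathcal R_\phi$ into $[0,1)^d$. Given a report $u$, interleave the binary digits of the $d$ coordinates of its image, using terminating expansions when there is a choice. Call the resulting bits $b_1,b_2,\ldots$, and set $\kappa(u)=\sum_s b_s3^{-s}$.

\begin{corollary}[Every dimension]
\label{cor:vector}
For any $\phi:\Y\to\R^d$, form quantile bins by sorting on $\kappa(u_i)$. In the consistent regime, $m_n\LinCE$ is truthful, complete, and sound for $\Gamma_\phi$.
\end{corollary}
The proof is in Appendix~\ref{app:cor}.

\subsection{Confidence Calibration}

For a report $p_i\in\Delta(\Y)$, let $a_i$ be its top class under a fixed tie-breaking rule. Put $c_i=p_i(a_i)$ and $z_i=\ind{y_i=a_i}$. Confidence calibration means that $\E[z_i\mid c_i]=c_i$. The corrected error of \citet{lu} is
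\[
    \Conf:=\LinCE_{\mathrm{id},\mathsf B}(c_{1:n};z_{1:n})+\frac1{n^2}\sum_{i=1}^n(1-z_i).
\]
Their theorem about this error also follows, with the same normalization.

\begin{corollary}[Theorem~3.3 of \citealp{lu}, with explicit normalization]
\label{cor:conf}
For every binning rule, $\Conf$ is truthful. With quantile binning in the consistent regime, $m_n\Conf$ is complete and sound for confidence calibration.
\end{corollary}
The proof is in Appendix~\ref{app:cor}.

\appendix

\section{Limitations}

The soundness clause of \citet{lu} is false if read without rescaling, so we do not prove it in that form. Theorem~\ref{thm:main} proves it for exactly those deterministic rescalings under which it is true. Our argument bounds the normalized error from below and does not compute its limit. The bound depends on the predictor and can be very small in high dimensions, so Corollary~\ref{cor:vector} makes no claim about sample efficiency. We do not revisit the results of \citet{lu} on Blackwell dominance or their experiments.

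\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{Truthfulness.} Fix the reports, and hence the bins. For $v_1,\ldots,v_n\in\R^d$, let
\[
    F(v_1,\ldots,v_n)=\sum_B\Big\|\sum_{i\in B}(u_i-v_i)\Big\|^2-\sum_{i=1}^n\|v_i-\mu_i\|^2 .
\]
Each $i$ lies in exactly one bin, so the term $\|v_i\|^2$ cancels and $F$ is affine in each $v_i$. By independence, $\E F(\phi(y_1),\ldots,\phi(y_n))=F(\mu_1,\ldots,\mu_n)$, which is \eqref{eq:identity}. The first term on the right of \eqref{eq:identity} is nonnegative and is zero at $u_{1:n}=\mu_{1:n}$. The second does not involve the reports.

\medskip
\noindent\emph{Completeness.} Let $h$ be calibrated. Given the reports $u_i=h(x_i)$, the outcomes are independent with $\mu_i=u_i$. Thus \eqref{eq:identity} gives $\E[\lambda_n\LinCE]\le\lambda_nL^2/n$, which tends to zero if $\lambda_n=o(n)$.

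\medskip
\noindent\emph{Soundness.} Let $h$ be miscalibrated, and write $u=h(x)$ and $r=u-\phi(y)$. There is a $t\in\R$ with
\[
    \delta:=\E\bigl[r\,\ind{u\le t}\bigr]\ne0 .
\]
Otherwise, the finite signed measure $S\mapsto\E[r\,\ind{u\in S}]$ would vanish on all half-lines $(-\infty,t]$. It would then vanish on all Borel sets, which means that $\E[r\mid u]=0$.

In the sample, $A=\{i:u_i\le t\}$ is an initial segment of the sorted order. Hence each of the $m$ sets $A\cap B_j$ is empty or equal to $B_j$, with at most one exception. The exception is a proper subset of a bin, so by \eqref{eq:size} it has fewer than $n/m$ elements. Since $|r_i|\le L$, Cauchy--Schwarz gives
\[
    \Big|\sum_{i\in A}r_i\Big|^2
    \le m\sum_{j=1}^m\Big|\sum_{i\in A\cap B_j}r_i\Big|^2
    \le m\Big(n^2\,\LinCE+\frac{L^2n^2}{m^2}\Big),
\]
which is \eqref{eq:key}. The sum on the left has mean $n\delta$, so its expected square is at least $n^2\delta^2$. Therefore
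\[
    m\,\E[\LinCE]\ge\delta^2-\frac{L^2}{m}.
\]
With $m=m_n\to\infty$, the right side tends to $\delta^2>0$. So $\lambda_n\LinCE$ is sound if $\liminf_n\lambda_n/m_n>0$.
\end{proof}

\paragraph{Remark on general outcomes.}
The proof applies unchanged to any outcome space if $\phi$ is bounded. Finite second moments also suffice. They justify \eqref{eq:identity}, and with $\sigma^2=\E[r^2]$ a calibrated predictor has $\E[\LinCE]=\sigma^2/n$. For soundness, bound the sum over the partial bin separately by $(\frac nm\sum_ir_i^2)^{1/2}$. Taking expectations then gives $|\delta|\le(m\,\E[\LinCE])^{1/2}+\sigma/\sqrt m$.

\subsection{Proofs of Corollaries~\ref{cor:vector} and~\ref{cor:conf}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:vector}]
The proofs of truthfulness and completeness above hold for every $d$ and every binning rule. The map $\kappa$ is Borel, and the formula $b_s=\lfloor3^s\kappa(u)\rfloor\bmod3$ recovers $u$ as a Borel function of $\kappa(u)$. Hence $\E[r\mid\kappa(u)]=\E[r\mid u]$. If $h$ is miscalibrated, some coordinate of this vector is not almost surely zero. The half-line argument for that coordinate gives a $t$ with $\delta:=\E[r\,\ind{\kappa(u)\le t}]\ne0$. Take $A=\{i:\kappa(u_i)\le t\}$, and read the absolute values in the soundness proof as Euclidean norms. This gives $m\,\E[\LinCE]\ge\|\delta\|^2-L^2/m$.
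\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conf}]
For truthfulness we follow \citet{lu}. Let $y_i\sim P_i$ be independent, and put $q_i=P_i(a_i)$. Applying \eqref{eq:identity} to the Bernoulli outcomes $z_i$ and adding the expected correction gives
\[
    n^2\,\E[\Conf]=\sum_B\Big(\sum_{i\in B}(c_i-q_i)\Big)^2+\sum_{i=1}^n(1-q_i^2).
\]
The reports $p_i=P_i$ make the first sum zero and maximize every $q_i$, so they are optimal. For the limits, apply Theorem~\ref{thm:main} to the i.i.d.\ pairs $(c_i,z_i)$. After multiplication by $m_n$, the correction lies in $[0,m_n/n]$ and so tends to zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arrieta-Ibarra et~al.(2022)]{arrieta}
I.~Arrieta-Ibarra, P.~Gujral, J.~Tannen, M.~Tygert, and C.~Xu.
Metrics of calibration for probabilistic predictions.
arXiv:2205.09680, 2022.

\bibitem[B{\l}asiok et~al.(2023)]{blasiok}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran.
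A unifying theory of distance from calibration.
In \emph{STOC}, 2023. arXiv:2211.16886.

\bibitem[Chatterjee and Barber(2026)]{rank}
A.~Chatterjee and R.~F. Barber.
A ranking approach for measuring calibration.
arXiv:2609.13100, 2026.

\bibitem[Chatterjee(2022)]{chatterjee}
S.~Chatterjee.
A survey of some recent developments in measures of association.
arXiv:2211.04702, 2022.

\bibitem[Dawid(1982)]{dawid}
A.~P. Dawid.
The well-calibrated Bayesian.
\emph{Journal of the American Statistical Association}, 77:605--610, 1982.

\bibitem[Gokul et~al.(2026)]{gokul}
A.~Gokul, J.~Hartline, L.~Hu, J.~Ullman, and Y.~Wu.
Truthful calibration measures for sequential prediction.
arXiv:2608.21348, 2026.

\bibitem[Gupta et~al.(2021)]{gupta}
K.~Gupta, A.~Rahimi, T.~Ajanthan, T.~Mensink, C.~Sminchisescu, and R.~Hartley.
Calibration of neural networks using splines.
In \emph{ICLR}, 2021.

\bibitem[Haghtalab et~al.(2024)]{haghtalab}
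N.~Haghtalab, M.~Qiao, K.~Yang, and E.~Zhao.
Truthfulness of calibration measures.
In \emph{NeurIPS}, 2024.

\bibitem[Hartline et~al.(2026)]{hartline}
J.~Hartline, L.~Hu, and Y.~Wu.
A perfectly truthful calibration measure.
In \emph{COLT}, PMLR 336:3185--3223, 2026. Preprint arXiv:2508.13100, 2025.

\bibitem[Lu et~al.(2025)]{lu}
Y.~Lu, Y.~Wu, J.~Hartline, and L.~Hu.
Truthful calibration errors for multi-class prediction.
arXiv:2510.06388, 2025.

\bibitem[Nobel(1996)]{nobel}
A.~Nobel.
Histogram regression estimation using data-dependent partitions.
\emph{Annals of Statistics}, 24:1084--1105, 1996.

\bibitem[Rossellini et~al.(2025)]{rossellini}
R.~Rossellini, J.~A. Soloff, R.~F. Barber, Z.~Ren, and R.~Willett.
Can a calibration metric be both testable and actionable?
arXiv:2502.19851, 2025.

\bibitem[Stute(1997)]{stute}
W.~Stute.
Nonparametric model checks for regression.
\emph{Annals of Statistics}, 25:613--641, 1997.

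\end{thebibliography}

\end{document}
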